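\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Tn}{T_{\bn}}
\newcommand{\Yn}{Y_{\bn}}
\newcommand{\fn}{f_{\bn}}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the eigenvalue distribution of\\
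real flipped multilevel Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Tn(f)$ be the multilevel Toeplitz matrix of a function
$f\in L^1([-\pi,\pi]^d)$ with real Fourier coefficients, and let $\Yn$ be the
exchange matrix. Mazza and Pestana, and Ferrari, Furci and Serra-Capizzano,
proved that the eigenvalues of $\Yn\Tn(f)$ are distributed like $\pm|f|$ as all
the level sizes tend to infinity. We give a short, self-contained proof of this
theorem. It uses an orthonormal basis of eigenvectors, Taylor's formula and the
$L^1$ convergence of Fej\'er means, and it needs no Szeg\H{o}-type theorem, no
approximating matrices and no distinction between even and odd sizes. For
compactly supported $C^2$ test functions it also gives an explicit error bound
at every matrix size.
\end{abstract}

\section{Introduction}

The papers \cite{FFHMS,MP19} identified the asymptotic spectrum of a real
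Toeplitz matrix with an integrable generating function $f$ after the order of
its rows has been reversed: half of the eigenvalues follow $|f|$ and half follow
$-|f|$. The multilevel version is due to Mazza and Pestana \cite{MP21} and to
Ferrari, Furci and Serra-Capizzano \cite{FFS}. It says that, if
$f\in L^1([-\pi,\pi]^d)$ has real Fourier coefficients and every component of
$\bn=(n_1,\dots,n_d)$ tends to infinity, then the flipped matrices $\Yn\Tn(f)$
have the spectral symbol
\begin{equation}\label{eq:g}
g=\begin{bmatrix}0&f\\ f^*&0\end{bmatrix},
\end{equation}
whose eigenvalues are $\pm|f|$. The purpose of this note is to prove that
theorem, under the same hypotheses, by one direct computation.

The interest of the theorem comes from iterative methods. Reversing the rows
makes a real Toeplitz system symmetric, so that MINRES applies \cite{PW}, and the
convergence bounds for MINRES are expressed through the eigenvalues.

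The earlier proofs reduce the statement to a distribution theorem for other
matrices. In \cite{MP21} the flipped matrix is permuted, compared with block
Toeplitz matrices and analysed with the theory of generalized locally Toeplitz
sequences; odd sizes require an embedding. The simplest multilevel proof known
to us is that of \cite{FFS}. It takes $f$ to be a trigonometric polynomial, cuts
the matrix into four blocks according to the parity of $n_1$, discards two blocks
of small rank, and applies to the others the Szeg\H{o}-type theorem on singular
values of multilevel Toeplitz matrices \cite{Ti,TZ}. A trace-norm estimate and
the theory of approximating classes of sequences then extend the result to $L^1$.
The unilevel proof in \cite{FFHMS} treats $f\in L^1$ at once, but it needs a
distribution theorem for Hankel matrices \cite{FT} as well as the one for
Toeplitz matrices.

None of these tools is used here. From the eigenvectors of $\Yn\Tn(f)$ we build
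a joint law for an eigenvalue $X$ and a value $Z=\pm|f(\bt)|$, and Taylor's
formula shows that $X$ and $Z$ have almost the same distribution. The only
asymptotic input is Fej\'er's theorem on scalar functions, whose brief proof is
included.

The method has classical roots. Weighting the values of a symbol by squared
eigenvector coefficients is the idea behind the inequalities of Berezin
\cite{Be} and Lieb \cite{Li}, which Camper and Mitkovski \cite{CM} use to prove
Szeg\H{o} theorems for self-adjoint Toeplitz operators without a flip. Laptev and
Safarov \cite{LS} bound the error in such trace formulas through the second
derivative of the test function. Testing against a bounded increasing function
is a familiar way to solve the exercise that integrable random variables with
$\E[Z\mid X]=X$ and $\E[X\mid Z]=Z$ are equal \cite{Wi}. What we add is the
splitting \eqref{eq:w} of each weight into two nonnegative parts, one for $|f|$
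and one for $-|f|$, which makes these ideas work in the presence of the flip.

Section~\ref{sec:prelim} fixes the notation and recalls Fej\'er's theorem.
Section~\ref{sec:main} contains the proof. Two examples of the error bound follow
in Section~\ref{sec:ex}, and Section~\ref{sec:conc} closes the note.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We put $N=n_1\cdots n_d$, and $\bn\to\infty$ stands for $\min_r n_r\to\infty$.
A star denotes complex conjugation. Integrals against $\mu$ are over
$[-\pi,\pi]^d$, where $\mathrm{d}\mu=(2\pi)^{-d}\,\mathrm{d}\bt$, and
$\|\cdot\|_1$, $\|\cdot\|_2$ are the norms of $L^1(\mu)$, $L^2(\mu)$. Rows and
columns are labelled, in lexicographic order, by the centred grid
\[
K=\prod_{r=1}^d\Bigl\{-\frac{n_r-1}{2},\,-\frac{n_r-1}{2}+1,\,\dots,\,
\frac{n_r-1}{2}\Bigr\}.
\]
This set has $N$ points and satisfies $K=-K$. Whatever the parities of the
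$n_r$, we have $\bk\pm\bl\in\Z^d$ for all $\bk,\bl\in K$.

\subsection{Flipped multilevel Toeplitz matrices and spectral distribution}

\begin{definition}
For $f\in L^1([-\pi,\pi]^d)$ and $\bm\in\Z^d$, let
$t_{\bm}=\int f(\bt)\,\ee^{-\ii\langle\bm,\bt\rangle}\dd\mu$. The multilevel
Toeplitz matrix generated by $f$ is $\Tn(f)=[t_{\bk-\bl}]_{\bk,\bl\in K}$. The
exchange matrix $\Yn=Y_{n_1}\otimes\cdots\otimes Y_{n_d}$ is the permutation
matrix of $\bk\mapsto-\bk$, so that
\begin{equation}\label{eq:entries}
\Yn\Tn(f)=[t_{-\bk-\bl}]_{\bk,\bl\in K}.
\end{equation}
\end{definition}

Each $t_{\bm}$ is an entry of $\Tn(f)$ once $\bn$ is large. Thus a sequence
$\{\Tn(f)\}_{\bn}$ with $\bn\to\infty$ is real exactly when all the $t_{\bm}$ are
real. In that case \eqref{eq:entries} is real and symmetric.

\begin{definition}
With $g$ as in \eqref{eq:g}, a sequence of $N\times N$ matrices satisfies
$\{A_{\bn}\}_{\bn}\sim_\lambda(g,[-\pi,\pi]^d)$ if, for every continuous
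$F:\C\to\C$ with compact support,
\begin{equation}\label{eq:dist}
\lim_{\bn\to\infty}\frac1N\sum_{j=1}^N F(\lambda_j(A_{\bn}))=I(F),
\qquad\text{where}\quad
I(F)=\int\frac{F(|f|)+F(-|f|)}{2}\dd\mu .
\end{equation}
\end{definition}

\subsection{Fej\'er means}

The Fej\'er mean of $f$ is
\begin{equation}\label{eq:fejer}
\fn(\bt)=\frac1N\sum_{\bk,\bl\in K}t_{\bk-\bl}\,\ee^{\ii\langle\bk-\bl,\bt\rangle}
=\sum_{|m_r|<n_r}\ \prod_{r=1}^d\Bigl(1-\frac{|m_r|}{n_r}\Bigr)\,
t_{\bm}\,\ee^{\ii\langle\bm,\bt\rangle}.
\end{equation}

\begin{lemma}[Fej\'er]\label{lem:fejer}
If $f\in L^1([-\pi,\pi]^d)$, then $\|f-\fn\|_1\to0$ as $\bn\to\infty$.
\end{lemma}

\begin{proof}
The map $f\mapsto\fn$ is periodic convolution with the kernel
$N^{-1}|\sum_{\bk\in K}\ee^{\ii\langle\bk,\bt\rangle}|^2$, which is nonnegative
and has integral one. It is therefore a linear contraction of $L^1(\mu)$. The
claim is clear from \eqref{eq:fejer} for trigonometric polynomials, and these
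are dense.
\end{proof}

\section{Main result}\label{sec:main}

Throughout this section $f\in L^1([-\pi,\pi]^d)$ has real Fourier coefficients.
For a fixed $\bn$ we use the following objects:
\begin{itemize}
\item the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\Yn\Tn(f)$, with real
orthonormal eigenvectors $x_1,\dots,x_N$;
\item the functions
$p_j(\bt)=\sum_{\bk\in K}x_j(\bk)\,\ee^{\ii\langle\bk,\bt\rangle}$;
\item the function $D(\bt)=\sum_{\bk\in K}\ee^{2\ii\langle\bk,\bt\rangle}$, for
which $\|D\|_1\le\|D\|_2=\sqrt N$ by Parseval's identity.
\end{itemize}
Everything we need about the matrix is contained in five identities.

\begin{lemma}\label{lem:id}
For every $j$,
\begin{equation}\label{eq:int}
\int|p_j|^2\dd\mu=1,\qquad \int f\,p_j^2\dd\mu=\lambda_j,
\end{equation}
and at every point $\bt$,
\begin{equation}\label{eq:sum}
\sum_j|p_j|^2=N,\qquad \sum_j p_j^2=D,\qquad \sum_j\lambda_j\,p_j^2=N\fn^* .
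\end{equation}
\end{lemma}

\begin{proof}
Since $x_j$ is real,
\[
|p_j|^2=\sum_{\bk,\bl}x_j(\bk)x_j(\bl)\,\ee^{\ii\langle\bk-\bl,\bt\rangle},
\qquad
p_j^2=\sum_{\bk,\bl}x_j(\bk)x_j(\bl)\,\ee^{\ii\langle\bk+\bl,\bt\rangle}.
\]
By \eqref{eq:entries}, the integrals in \eqref{eq:int} equal $x_j^Tx_j=1$ and
$x_j^T\Yn\Tn(f)x_j=\lambda_j$. For \eqref{eq:sum}, substitute
$\sum_jx_j(\bk)x_j(\bl)=\delta_{\bk\bl}$ and
$\sum_j\lambda_jx_j(\bk)x_j(\bl)=t_{-\bk-\bl}$. In the last sum, replacing $\bk$
by $-\bk$ gives $\sum_{\bk,\bl}t_{\bk-\bl}\,\ee^{-\ii\langle\bk-\bl,\bt\rangle}$,
which is $N\fn^*$ because the coefficients are real.
\end{proof}

These identities yield the following estimate.

\begin{proposition}\label{prop:bound}
Let $f\in L^1([-\pi,\pi]^d)$ have real Fourier coefficients. For every $\bn$ and
every compactly supported $F\in C^2(\R)$,
\begin{equation}\label{eq:bound}
\Bigl|\frac1N\sum_{j=1}^NF(\lambda_j)-I(F)\Bigr|
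\le\|F''\|_{L^1(\R)}\,\|f-\fn\|_1+\frac{\|F\|_\infty}{\sqrt N}.
\end{equation}
\end{proposition}

\begin{proof}
Write $f=|f|u$ with $u$ measurable and $|u|=1$. The weights
\begin{equation}\label{eq:w}
w_j^{\pm}=\frac{|p_j|^2\pm\re(u\,p_j^2)}{2N}
\end{equation}
are bounded and nonnegative, and $\int(w_j^++w_j^-)\dd\mu=1/N$ by
\eqref{eq:int}. Hence they form a probability density for the triple
$(j,\bt,\pm)$. Consider the integrable random variables $X=\lambda_j$ and
$Z=\pm|f(\bt)|$. Explicitly,
\[
\E\,\Phi(X,Z)=\sum_{j}\int
\bigl[\Phi(\lambda_j,|f|)\,w_j^++\Phi(\lambda_j,-|f|)\,w_j^-\bigr]\dd\mu .
\]

If we integrate first, \eqref{eq:int} gives
$\E F(X)=\frac1N\sum_jF(\lambda_j)$ and, for every function $G$,
\begin{equation}\label{eq:X}
\E[(Z-X)G(X)]
=\frac1N\sum_jG(\lambda_j)\Bigl(\re\int f\,p_j^2\dd\mu-\lambda_j\Bigr)=0 .
\end{equation}
If we sum over $j$ first, \eqref{eq:sum} gives
\begin{equation}\label{eq:Z1}
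|\E F(Z)-I(F)|
=\Bigl|\int\frac{F(|f|)-F(-|f|)}{2}\,\frac{\re(uD)}{N}\dd\mu\Bigr|
\le\frac{\|F\|_\infty}{\sqrt N},
\end{equation}
and, for every bounded, continuous, odd $\psi:\R\to\R$,
\begin{equation}\label{eq:Z2}
\begin{aligned}
\E[(Z-X)\psi(Z)]
&=\int\psi(|f|)\sum_j\bigl[(|f|-\lambda_j)w_j^++(|f|+\lambda_j)w_j^-\bigr]\dd\mu\\
&=\int\psi(|f|)\bigl(|f|-\re(u\fn^*)\bigr)\dd\mu
\ \le\ \|\psi\|_\infty\|f-\fn\|_1 ,
\end{aligned}
\end{equation}
where the last step uses $|f|=uf^*$.

Now choose $\psi(z)=\int_0^z(|F''(s)|+|F''(-s)|)\dd s$. This function is odd,
and it satisfies $\psi'\ge|F''|$ and $\|\psi\|_\infty=\|F''\|_{L^1(\R)}$. By
Taylor's formula,
\[
|F(Z)-F(X)-(Z-X)F'(X)|
\le|Z-X|\,\Bigl|\int_X^Z|F''(s)|\dd s\Bigr|
\le(Z-X)\bigl(\psi(Z)-\psi(X)\bigr).
\]
Take expectations. The terms $(Z-X)F'(X)$ and $(Z-X)\psi(X)$ have mean zero by
\eqref{eq:X}, so \eqref{eq:Z2} leaves
\[
|\E F(Z)-\E F(X)|\le\E[(Z-X)\psi(Z)]\le\|F''\|_{L^1(\R)}\,\|f-\fn\|_1 .
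\]
Adding \eqref{eq:Z1} proves \eqref{eq:bound}.
\end{proof}

The main theorem of \cite{MP21} is now immediate.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $f\in L^1([-\pi,\pi]^d)$ generate real multilevel Toeplitz
matrices $\Tn(f)$. Then, as $\bn\to\infty$,
\[
\{\Yn\Tn(f)\}_{\bn}\sim_\lambda(g,[-\pi,\pi]^d),
\qquad g=\begin{bmatrix}0&f\\ f^*&0\end{bmatrix}.
\]
\end{theorem}

\begin{proof}
Only the values of $F$ on $\R$ enter \eqref{eq:dist}. For compactly supported
$F\in C^2(\R)$, the limit follows from Proposition~\ref{prop:bound} and
Lemma~\ref{lem:fejer}. Such functions are uniformly dense among the continuous
functions with compact support, and both averages in \eqref{eq:dist} are linear
in $F$ and bounded by $\|F\|_\infty$. The limit therefore holds for every test
function.
\end{proof}

\begin{remark}
The singular values of $\Tn(f)$ are the numbers $|\lambda_j|$. Even test
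functions in Theorem~\ref{thm:main} thus show that, for $f\in L^1$ with real
Fourier coefficients, they are distributed like $|f|$. The case of
\cite{Ti,TZ} on which the proof in \cite{FFS} rests is here a consequence.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate \eqref{eq:bound} by hand for two symbols.

\begin{example}
The first test problem of \cite{MP21} has
$f=4+\ee^{\ii\theta_1}+\ee^{\ii\theta_2}$. Here
$f-\fn=\ee^{\ii\theta_1}/n_1+\ee^{\ii\theta_2}/n_2$, so for compactly supported
$F\in C^2(\R)$ the error is at most
\[
\|F''\|_{L^1(\R)}\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr)
+\frac{\|F\|_\infty}{\sqrt{n_1n_2}} .
\]
\end{example}

\begin{example}
Let $f=\ee^{\ii\theta_1}$. The square of $\Yn\Tn(f)$ is $\Tn(f)^T\Tn(f)$, an
orthogonal projection with a kernel of dimension $N/n_1$. So $N/n_1$ eigenvalues
are zero and the others are $\pm1$. If $F(0)=1$ and $F(\pm1)=0$, the left side of
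\eqref{eq:bound} equals $1/n_1$, which is exactly $\|f-\fn\|_1$. For this symbol
the first term of the bound has the correct order.
\end{example}

\section{Conclusions}\label{sec:conc}

For an integrable generating function with real Fourier coefficients, the
distribution $\pm|f|$ of the flipped multilevel Toeplitz matrices follows from
the five identities of Lemma~\ref{lem:id}, Taylor's formula and Fej\'er's
theorem. The computation is the same for every number of levels and every parity
of the sizes, and for compactly supported $C^2$ test functions it gives the
bound \eqref{eq:bound}. The additional theorem of \cite{MP21} on preconditioned
sequences is not treated here.

\begin{thebibliography}{99}

\bibitem{Be}
F.~A. Berezin, \emph{Covariant and contravariant symbols of operators},
Math. USSR-Izv., 6 (1972), pp.~1117--1151.

\bibitem{CM}
T.~Camper and M.~Mitkovski, \emph{A semi-classical Szeg\H{o}-type limit theorem
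for Toeplitz operators}, arXiv:2411.19298.

\bibitem{FT}
D.~Fasino and P.~Tilli, \emph{Spectral clustering properties of block multilevel
Hankel matrices}, Linear Algebra Appl., 306 (2000), pp.~155--163.

\bibitem{FFHMS}
P.~Ferrari, I.~Furci, S.~Hon, M.~A. Mursaleen, and S.~Serra-Capizzano,
\emph{The eigenvalue distribution of special 2-by-2 block matrix-sequences with
applications to the case of symmetrized Toeplitz structures},
SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1066--1086; arXiv:1810.03326.

\bibitem{FFS}
P.~Ferrari, I.~Furci, and S.~Serra-Capizzano, \emph{Multilevel symmetrized
Toeplitz structures and spectral distribution results for the related matrix
sequences}, Electron. J. Linear Algebra, 37 (2021), pp.~370--386;
arXiv:2011.10835.

\bibitem{LS}
A.~Laptev and Yu.~Safarov, \emph{Szeg\H{o} type limit theorems},
J. Funct. Anal., 138 (1996), pp.~544--559.

\bibitem{Li}
E.~H. Lieb, \emph{The classical limit of quantum spin systems},
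Comm. Math. Phys., 31 (1973), pp.~327--340.

\bibitem{MP19}
M.~Mazza and J.~Pestana, \emph{Spectral properties of flipped Toeplitz matrices
and related preconditioning}, BIT, 59 (2019), pp.~463--482.

\bibitem{MP21}
M.~Mazza and J.~Pestana, \emph{The asymptotic spectrum of flipped multilevel
Toeplitz matrices and of certain preconditionings},
SIAM J. Matrix Anal. Appl., 42 (2021), pp.~1319--1336; arXiv:2011.08372.

\bibitem{PW}
J.~Pestana and A.~J. Wathen, \emph{A preconditioned MINRES method for
nonsymmetric Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 36 (2015),
pp.~273--288.

\bibitem{Ti}
P.~Tilli, \emph{A note on the spectral distribution of Toeplitz matrices},
Linear Multilinear Algebra, 45 (1998), pp.~147--159.

\bibitem{TZ}
E.~E. Tyrtyshnikov and N.~L. Zamarashkin, \emph{Spectra of multilevel Toeplitz
matrices: advanced theory via simple matrix relationships},
Linear Algebra Appl., 270 (1998), pp.~15--27.

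\bibitem{Wi}
D.~Williams, \emph{Probability with Martingales}, Cambridge University Press,
Cambridge, 1991.

\end{thebibliography}
\end{document}
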